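# The Exact Limit of Gradient Feedback for Discrete-Time Multi-Agent Systems with One Unstable Mode

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The distributed optimization scheme of Liu, Bin, Notarnicola, Parisini, and Jiang uses real-time gradients but stabilizes each agent by state feedback. This paper studies agents that measure only gradients and relative outputs. Suppose that each of the $p$ channels of every agent is minimum phase with relative degree one and has a single unstable pole $a>1$, common to all agents. Suppose also that the unknown local costs are smooth and strongly convex with condition number $\kappa$. We prove that optimal output agreement is achievable uniformly in $p$ if and only if $\kappa<a(a+1)/(a-1)^2$. Below this threshold, a distributed linear controller converges linearly, despite constant disturbances and small parametric uncertainties. The converse covers all deterministic controllers, including nonlinear, adaptive, and centralized ones. Above the threshold, agreement is still possible in every fixed dimension, but the least worst-case overshoot is doubly exponential in $p$.**

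## I. Introduction

In feedback-based distributed optimization, dynamical agents must agree on the minimizer of a sum of costs whose gradients are measured only at the current outputs. Liu et al. [1] solved this problem for uncertain discrete-time linear agents by combining the Wang–Elia algorithm [2] with local tracking controllers. Their agents may be arbitrarily unstable and their costs arbitrarily ill-conditioned, because each agent measures its own state and output.

Without absolute measurements, a motion common to all agents is visible only through the gradients of unknown functions. If this motion is unstable, a small stepsize no longer suffices. We ask how much instability gradient feedback can overcome.

For the plant $1/(\zeta-a)$ with $a>1$, classical results leave a gap. Treating the gradient as a sector-bounded uncertainty gives a stabilizing linear controller when $\kappa<(a+1)/(a-1)$ [3]. Gain-margin theory excludes linear time-invariant controllers when $\kappa>(a+1)^2/(a-1)^2$ [4], [5]. Zames–Falb multipliers [6], [7] give better designs for static, extremum-control, and tracking problems [8]–[10], and rate limits for tracking are known for classes of linear algorithms [11]. These results do not bound what an arbitrary controller can do with an unstable plant.

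Limits valid for all algorithms are known in neighboring problems. They include the oracle complexity of static optimization [12], [13], the Xie–Guo constant $3/2+\sqrt2$ for scalar systems with unknown Lipschitz dynamics [14], and the exponential cost of controlling an unknown linear system [15].

This paper makes two contributions. First, for the agents and costs described in the abstract, the exact limit over all deterministic controllers is shown to be

$$\kappa^*(a)=\frac{a(a+1)}{(a-1)^2}. \tag{1}$$

It lies strictly between the two classical values and does not depend on the network. Sufficiency is an explicit instance of multiplier synthesis, and the main new step is the converse.

Second, the least overshoot is bounded in the dimension below (1) and doubly exponential above it. The doubly exponential law also holds for general channels with no pole on the unit circle and no zero at $1$, provided they share a pole of modulus $a>1$ and $\kappa>8\kappa^*(a)$.

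*Notations.* $|\cdot|$ is the Euclidean or induced norm, $\otimes$ is the Kronecker product, and $^+$ is the time shift. The variable of transfer functions is $\zeta$, and stable means that all poles lie in the open unit disk. $\mathcal F(\mu,l)$ is the set of $\mu$-strongly convex functions on $\mathbb R^p$ with $l$-Lipschitz gradient. The convex conjugate of $f$ is $f^*$.

## II. Problem Formulation

Consider $N\ge1$ agents

$$x_i^+=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^p, \tag{2}$$

where $(A_i,B_i,C_i)=(A_i^0\otimes I_p,B_i^0\otimes I_p,C_i^0\otimes I_p)$ and $(A_i^0,B_i^0,C_i^0)$ is a minimal realization of a scalar transfer function $P_i$. The $p$ channels are coupled through a local cost $f_i$. The sensing digraph has adjacency matrix $\mathcal A=[a_{ij}]$, and $\bar L=(I-\mathcal A)\otimes I_p$.

*Assumption 1:* The digraph is strongly connected and $\mathcal A$ is doubly stochastic.

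*Assumption 2:* Each $f_i$ belongs to $\mathcal F(1,\kappa)$, where $\kappa>1$.

Rescaling the gradients reduces $\mathcal F(\mu,l)$ to this case with $\kappa=l/\mu$. Unlike [1], we require each local cost to be strongly convex. Let $y^*$ minimize $\sum_if_i$.

*Assumption 3:* No $P_i$ has a pole on the unit circle or a zero at $1$. The $P_i$ have a common pole $\zeta_0$ with $|\zeta_0|=a>1$.

The exact threshold is obtained in the following special case, in which $\zeta_0=a$.

*Assumption 4:* $P_i(\zeta)=\tilde P_i(\zeta)/(\zeta-a)$, where $a>1$ and both $\tilde P_i$ and $1/\tilde P_i$ are proper and stable.

A *controller* is any deterministic rule that computes the inputs at time $k$ from

$$g_i(t)=\nabla f_i(y_i(t)),\qquad y_i(t)-y_j(t),\qquad t\le k,\quad 1\le i,j\le N.$$

It may know the models, the graph, $\kappa$, and $p$. No continuity, memory, or communication constraint is imposed. An *instance* consists of costs satisfying Assumption 2, each minimized in the closed unit ball, and initial states with $|x_i(0)|\le1$. For every instance, $|y^*|\le|\sum_i\nabla f_i(0)|/N\le\kappa$.

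*Problem 1:* Find a sequence $\beta_k\to0$, independent of $p$, and for each $p$ a controller such that $|y_i(k)-y^*|\le\beta_k$ for all $i$, $k$, and instances.

In a fixed dimension, we measure the difficulty by the least worst-case overshoot

$$\Gamma(p)=\inf\ \sup_{\text{instances}}\ \sup_{i,k}|y_i(k)|,$$

where the infimum is over controllers that achieve $y_i(k)\to y^*$ for all $i$ on every instance.

## III. Reference and Control Design

In this section, Assumption 4 holds and $\kappa<\kappa^*(a)$.

### A. Gradient References

Since outputs are not measured, each agent generates a reference $\lambda_i$ for its gradient:

$$\lambda_i^+=\lambda_i-\alpha\sum_ja_{ij}(y_i-y_j),\qquad\lambda_i(0)=0, \tag{3}$$

with stepsize $\alpha>0$. By Assumption 1, $\sum_i\lambda_i=0$ at all times. This is the zero-gradient-sum idea of [16].

### B. Gradient Regulator

The function $\kappa(a-\tau)^2-a(a+\tau)$ is positive at $\tau=0$, and it is negative at $\tau=1$ precisely because $\kappa<\kappa^*(a)$. Let $\tau\in(0,1)$ be a root. Then

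$$\kappa(\zeta-\tau)^2-\zeta(\zeta+\tau)=(\kappa-1)(\zeta-a)(\zeta-b), \tag{4}$$

where $0<b<\tau$, since the left side is positive at $0$ and negative at $\tau$. For $\delta\in(0,1)$, define

$$G(\zeta)=\frac{(\zeta-\tau)^2(\zeta-1+\delta)}{(\zeta-a)(\zeta-b)(\zeta-1)}-1,\qquad K_i=\frac{G}{P_i}.$$

Agent $i$ applies, in each channel, a minimal realization of

$$u_i=-K_i(\zeta)(g_i-\lambda_i), \tag{5}$$

started from rest. The function $K_i$ is proper and has a pole at $1$. No pole on or outside the unit circle is cancelled in $P_iK_i$, and the zeros of $1+G$ lie in the open unit disk. Hence $K_i$ internally stabilizes $P_i$ under unit feedback.

## IV. Main Results

We first describe the gradient data that are consistent with Assumption 2. We then analyze (3) and (5), prove a lower bound for all controllers, and construct a controller for fixed dimension.

### A. Interpolation Inequalities

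A *record* is a triple $(y_j,g_j,\chi_j)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$. For finitely many records, put

$$s_j=g_j-y_j,\qquad z_j=y_j-g_j/\kappa,\qquad Q_{ji}=\chi_j-\chi_i+\langle s_i,z_i-z_j\rangle,$$

and define $F_j$ by

$$(1-1/\kappa)F_j=\chi_j+\tfrac12|y_j|^2+\tfrac1{2\kappa}|g_j|^2-\tfrac1\kappa\langle y_j,g_j\rangle. \tag{6}$$

We write $\Delta y=y_j-y_i$, and similarly for the other variables. The index $*$ denotes the record $(0,0,0)$.

*Lemma 1:*

1) There is $f\in\mathcal F(1,\kappa)$ with $f(y_j)=F_j$ and $\nabla f(y_j)=g_j$ for all $j$ if and only if $Q_{ji}\ge0$ for all $i,j$.
2) For each $\theta\in(0,1)$ there is $\eta_0>0$, depending only on $\kappa$ and $\theta$, such that if $Q_{ji}\ge-\eta_0(|\Delta z|+|\Delta s|)^2$ for all $i,j$, then such an $f$ exists in $\mathcal F(1-\theta,\kappa+\theta)$.

*Proof:* Let $0<h<m$. After rearrangement, [17, Theorem 4] states that the triples $(y_j,g_j,F_j)$ can be interpolated in $\mathcal F(m-h,m+h)$ if and only if, for all $i,j$,

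$$I_h:=F_j-F_i-\tfrac12\langle g_i+g_j,\Delta y\rangle+\tfrac h4|\Delta y|^2-\tfrac1{4h}|\Delta g-m\Delta y|^2\ge0.$$

For $m=(\kappa+1)/2$ and $h=(\kappa-1)/2$, expansion gives $Q_{ji}=(1-1/\kappa)I_h$, which proves 1). The difference $I_{h+\theta}-I_h$ is a combination of $|\Delta y|^2$ and $|\Delta g-m\Delta y|^2$ with positive coefficients. It therefore dominates a positive multiple of $(|\Delta z|+|\Delta s|)^2$, which proves 2). ■

### B. Stability Below the Threshold

*Proposition 1:* Under Assumptions 1, 2, and 4, let $\kappa<\kappa^*(a)$. There exist $\delta,\alpha,\bar w>0$, independent of $p$ and of the costs, with the following property. Perturb $A_i,B_i,C_i$ by arbitrary matrices of norm at most $\bar w$, and add arbitrary constant disturbances to both equations in (2). Then the closed loop with (3) and (5) has an equilibrium at which every $y_i=y^*$. This equilibrium is globally exponentially stable on the subspace $\sum_i\lambda_i=0$, with constants independent of $p$ and of the costs.

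*Proof:* Below, $c$ and $c'$ are positive constants that may change from line to line. They do not depend on $p$, the costs, or $\alpha\in(0,1]$.

*Step 1: Equilibrium.* Since $P_i(1)\ne0$, the matrix

$$\begin{bmatrix}A_i-I&B_i\\C_i&0\end{bmatrix}$$

has an inverse whose norm is independent of $p$. For small $\bar w$, each perturbed agent thus has a steady state with output $y^*$. Because $K_i$ has a pole at $1$, it can hold the required input while $g_i-\lambda_i=0$. Taking $\lambda_i=\nabla f_i(y^*)$ completes an equilibrium with $\sum_i\lambda_i=0$.

Translate this equilibrium to the origin. The disturbances disappear, and we may assume $f_i(0)=0$ and $\nabla f_i(0)=0$. Steps 2 and 3 treat the unperturbed matrices.

*Step 2: One agent with $\lambda_i=0$.* Let $\xi$ collect the plant and regulator states, and write $g=y+s$. By Section III-B, $\xi$ obeys a stable linear system driven by $s$. Apart from a free response, $\kappa z=-\Phi s$, where $\Phi=(1+\kappa G)/(1+G)$. By (4),

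$$Z:=(1-\tau/\zeta)\Phi=(1-W)Z_0+WZ_1,$$

$$W=\frac{\delta}{\zeta-1+\delta},\qquad Z_0=\frac{\zeta+\tau}{\zeta-\tau},\qquad Z_1=\kappa(1-\tau/\zeta).$$

On the unit circle, $Z_0$ and $Z_1$ have positive real parts, $|W|\le1$, and $\operatorname{Re}W\ge-\delta$. Let $m=\min\{Z_0(1),Z_1(1)\}$. Fix an arc around $1$ on which $Z_0$ and $Z_1$ are within $m/8$ of their values at $1$. On this arc, $\operatorname{Re}Z\ge5m/8-\delta Z_1(1)$. Off the arc, $W\to0$ uniformly as $\delta\to0$. We can therefore fix $\delta$ so that $\operatorname{Re}Z\ge c'$ on the whole circle.

Apply Lemma 1 to the trajectory and the record $*$, with $F_k=f(y(k))$, and identify the index $-1$ with $*$. The inequality $Q_{k*}\ge0$ gives $\chi_k\ge0$. The inequality $(1-\tau)Q_{*k}+\tau Q_{k-1,k}\ge0$ gives

$$\langle s_k,z_k-\tau z_{k-1}\rangle\ge\chi_k-\tau\chi_{k-1},$$

which is the weighted off-by-one inequality of [7]. Summing and using Parseval's identity for the truncated sequence $s$, we obtain

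$$0\le\kappa\sum_{k=0}^n\langle s_k,z_k-\tau z_{k-1}\rangle\le-c'\sum_{k=0}^n|s_k|^2+c|\xi(0)|\Big(\sum_{k=0}^n|s_k|^2\Big)^{1/2}.$$

Thus $\sum_k|s_k|^2\le c|\xi(0)|^2$, and hence $\sum_k|\xi(k)|^2\le c|\xi(0)|^2$. By time invariance, the tails $S_k=\sum_{t\ge k}|\xi(t)|^2$ satisfy $S_{k+1}=S_k-|\xi(k)|^2\le(1-1/c)S_k$. This is exponential stability.

*Step 3: The network.* Let $V(\lambda)=\sum_if_i^*(\lambda_i)$ and $\bar y=\nabla V(\lambda)$. The function $V$ is $(1/\kappa)$-strongly convex, has a $1$-Lipschitz gradient, and has minimum $V(0)=0$.

For frozen $\lambda$, Step 2 applies to the costs $f_i-\langle\lambda_i,\cdot\rangle$ after translation. The corresponding equilibrium $\bar\xi(\lambda)$ has output $\bar y$ and is linear in $\bar y$. Put $e=\xi-\bar\xi(\lambda)$, and choose $n$ so that the frozen loops halve $|e|$ in $n$ steps.

The closed-loop map is globally Lipschitz, and $\lambda$ moves by at most $c\alpha(|e|+|\lambda|)$ in $n$ steps. The values $e',\lambda'$ after $n$ steps therefore satisfy

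$$|e'|\le\tfrac12|e|+c\alpha(|e|+|\lambda|),\qquad|\lambda'-\lambda+n\alpha\bar L\bar y|\le c\alpha|e|+c\alpha^2|\lambda|.$$

Let $\bar y_\perp$ be the component of $\bar y$ orthogonal to the agreement subspace. Since $\sum_i\lambda_i=0$, we have $|\lambda||\bar y_\perp|\ge\langle\lambda,\bar y\rangle\ge|\lambda|^2/\kappa$. Assumption 1 then gives $\langle\bar y,\bar L\bar y\rangle\ge c'|\lambda|^2$. Consequently,

$$V(\lambda')+|e'|^2\le V(\lambda)+\tfrac12|e|^2-c'\alpha|\lambda|^2+c\alpha|\lambda||e|+c\alpha^2(|\lambda|^2+|e|^2).$$

Since $c\alpha|\lambda||e|\le|e|^2/4+c^2\alpha^2|\lambda|^2$, a small fixed $\alpha$ makes $V+|e|^2$ contract by a fixed factor every $n$ steps.

*Step 4: Uncertainty.* Choose a number of steps over which the nominal closed loop halves the norm of its state. The perturbation changes the closed-loop map by at most $c\bar w$ times that norm. By the Lipschitz property, for small $\bar w$ the perturbed loop multiplies the norm by at most $3/4$ over the same number of steps. ■

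### C. A Lower Bound for All Controllers

Let $v_k=(\operatorname{Re}\zeta_0^k,\operatorname{Im}\zeta_0^k)\in\mathbb R^2$, so that $|v_k|=a^k$, and let $v_*=0$. The constant (1) enters the converse through the following inequality.

*Lemma 2:* Suppose that either (A) $\zeta_0=a$ and $\kappa\ge\kappa^*(a)$, or (B) $\kappa\ge8\kappa^*(a)$. There exist $q\in[1/a,1)$, with $q>1/a$ unless $\kappa=\kappa^*(a)$, and a linear map $\gamma=\gamma(t,\bar t)\in\mathbb R^2$ such that, with $\varepsilon=\sqrt{1-q^2}$ and $\omega=t-\bar t$,

$$\kappa\langle\varepsilon\gamma-\omega,\,t-t'\rangle\ge|\gamma|^2-\varepsilon\langle\gamma,\omega\rangle \tag{7}$$

whenever $t=v_k$ and $t',\bar t$ lie in the convex hull of $v_*,v_0,\dots,v_{k-1}$.

*Proof:* By homogeneity, scale so that $|t|=1$ and $|t'|,|\bar t|\le1/a$.

In case (A), the vectors can be identified with scalars $t=1$ and $t',\bar t\in[0,1/a]$. Put

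$$\Lambda=\kappa(1-1/a),\qquad q=\frac{\Lambda-1}{\Lambda+1},\qquad\gamma=\sqrt\Lambda\,t.$$

The conditions $\kappa\ge\kappa^*(a)$, $\Lambda\ge(a+1)/(a-1)$, and $q\ge1/a$ are equivalent, as are their strict forms. Since $\varepsilon\gamma=1+q$, the left side of (7) is at least $\Lambda(q+\bar t)$. The right side equals $\Lambda q+(1+q)\bar t$, and $1+q\le\Lambda$.

In case (B), take $\varepsilon^2=8a/(\kappa(a-1))$ and $\varepsilon\gamma=\omega+2t$. Then $\varepsilon^2\le(a-1)/(a+1)<1-a^{-2}$, so $q>1/a$. The left side of (7) is at least $2\kappa(1-1/a)=16/\varepsilon^2\ge|\gamma|^2$, and $\langle\gamma,\omega\rangle\ge0$. ■

*Proposition 2:* Under Assumption 3 and the hypothesis of Lemma 2, put $\rho=aq\ge1$. There is $c>0$, independent of $p$, such that the following holds for every controller and every integer $H\ge1$.

1) If $p\ge2(N+1)H$, there are costs $f_i\in\mathcal F(1,\kappa)$, all minimized at $0$, and initial states $|x_i(0)|\le1$ for which

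$$|y_i(k)|\ge c\rho^k,\qquad0\le k<H,\quad1\le i\le N. \tag{8}$$

2) If $\rho>1$ and $\theta\in(0,1)$, the same is true with $f_i\in\mathcal F(1-\theta,\kappa+\theta)$ whenever $20NH^2<e^{\nu^2p/4}$. Here $\nu>0$ depends only on $a$, $\kappa$, and $\theta$.

*Proof:* We use a resisting oracle in the sense of [12]. The gradients are reported first, and the costs and initial states are fixed afterwards.

*Setup.* By observability, $A_i^0$ has an eigenvector $\phi_i$ for $\zeta_0$ with $C_i^0\phi_i=1$. For $\Theta=[\Theta_{(1)},\Theta_{(2)}]\in\mathbb R^{p\times2}$, the initial states

$$x_i(0)=\operatorname{Re}\big(\phi_i\otimes(\Theta_{(1)}-\sqrt{-1}\,\Theta_{(2)})\big)$$

give $y_i(k)=w_i(k)+\Theta v_k$, where $w_i$ is the zero-state response. The term $\Theta v_k$ cancels in the relative outputs. Hence $w_i(k)$ is determined by the gradients reported before time $k$.

In rounds $k=0,\dots,H-1$, we choose matrices $E_k\in\mathbb R^{p\times2}$ with orthonormal columns and set

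$$\Theta_0=0,\qquad\Theta_{k+1}=\Theta_k+\varepsilon R_0q^kE_k.$$

The final choice is $\Theta=\Theta_H$. Since $|\Theta_H|\le R_0/(1-q)$, a small fixed $R_0>0$ ensures $|x_i(0)|\le1$. Put $R_k=R_0\rho^k$ for $k\ge-1$.

The matrices $E_k$ are shared, and everything else is done separately for each agent. We drop the agent index and use $i,j$ for records, with $*$ preceding $0$. At the start of round $k$, there are records indexed by $J_k=\{*,0,\dots,k-1\}$. For $j\ge0$, $g_j$ is the reported gradient and $y_j=w(j)+\Theta_kv_j$. During round $k$, write

$$t_j=R_0q^kv_j,\qquad\text{so that}\quad t_*=0,\quad|t_j|=R_jq^{k-j}\quad(0\le j\le k).$$

Let $z_j^\circ,s_j^\circ$ be the values of $z_j,s_j$ when record $j$ is created in Step 1 below, with $z_*^\circ=s_*^\circ=0$. Define a metric by $D(j,j)=0$ and

$$D(i,j)=|z_i^\circ-z_j^\circ|+|s_i^\circ-s_j^\circ|+R_{\max(i,j)},\qquad i\ne j.$$

Choose $c_0\ge1$ such that $|\gamma(t,\bar t)|+|t|\le c_0|t|$ whenever $|\bar t|\le|t|$, and put $c_1=c_0/(1-q)$. For part 1), set $\nu=\eta=0$. For part 2), let $0<\nu\le(1-q)/6$ and $\eta=4\nu c_1^2/(1-1/\rho)$.

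We maintain the following invariant at the start of round $k$. For distinct $i,j\in J_k$ and $n=\max(i,j)$,

$$Q_{ji}\ge\langle t_i,t_i-t_j\rangle-\big[\eta R_{n-1}+4\nu c_1^2(1-q^{k-n})R_n\big]D(i,j). \tag{9}$$

It is vacuous for $k=0$. By the choice of $\eta$, the bracket is at most $\eta R_n\le\eta R_{k-1}$.

*Step 1: Create record $k$.* Put $y_k=w(k)+\Theta_kv_k$. For a probability vector $\pi$ on $J_k$, define

$$s_k=\sum_i\pi_is_i,\qquad g_k=y_k+s_k,\qquad\bar t=\sum_i\pi_it_i,\qquad\gamma=\gamma(t_k,\bar t),$$

$$o_i=\langle t_i,t_i-t_k+\varepsilon\gamma/\kappa\rangle-\eta R_{k-1}D(i,k),\qquad U_i(\pi)=\chi_i+\langle s_i,z_k-z_i\rangle+o_i.$$

The map $U$ is continuous. By Brouwer's theorem, the map sending $\pi$ to the projection of $\pi+U(\pi)$ onto the simplex has a fixed point. Such a $\pi$ is supported on the indices that maximize $U_i(\pi)$. Take this $\pi$ and set $\chi_k=\max_iU_i(\pi)=\sum_i\pi_iU_i(\pi)$. Then

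$$Q_{ki}\ge o_i,\qquad Q_{jk}=\sum_i\pi_i(Q_{ji}-o_i). \tag{10}$$

By (9) and $D(i,j)\le D(i,k)+D(j,k)$,

$$Q_{jk}\ge\langle\bar t,t_k-t_j-\varepsilon\gamma/\kappa\rangle-\eta R_{k-1}D(j,k). \tag{11}$$

*Step 2: Choose new directions.* Choose $E=E_k$ so that $|E^\top\xi|\le\nu|\xi|$ for each of the following vectors $\xi$:

- the columns of $E_0,\dots,E_{k-1}$;
- the differences $\Delta y,\Delta z,\Delta s$ between any two records of the same agent.

In part 1), these vectors span a space of dimension at most $2(H-1)+2NH\le p-2$, so $E$ exists. In part 2), there are at most $5NH^2$ of them. A uniformly random unit vector $e$ satisfies $\Pr(|\langle e,\xi\rangle|>r|\xi|)\le2e^{-pr^2/2}$ [18, Lemma 2.2]. A uniformly random orthonormal pair therefore violates each requirement with probability at most $4e^{-\nu^2p/4}$, so $E$ exists by the union bound.

*Step 3: Update and report.* Passing from $\Theta_k$ to $\Theta_{k+1}$ adds $\varepsilon Et_j$ to each $y_j$. Add $E\gamma$ to $g_k$, and report the result to the controller. Then $z_j$ and $s_j$ change by $E\hat z_j$ and $E\hat s_j$, where

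$$(\hat z_j,\hat s_j)=(\varepsilon t_j,-\varepsilon t_j)\quad(j\ne k),\qquad(\hat z_k,\hat s_k)=(\varepsilon t_k-\gamma/\kappa,\ \gamma-\varepsilon t_k).$$

Add $\langle s_j,E\hat z_j\rangle$ to $\chi_j$. Here and in the next display, $s$ and $z$ have their values before the update. The change in $Q_{ji}$ is exactly

$$\langle\hat s_i,\hat z_i-\hat z_j\rangle+\langle E\hat s_i,z_i-z_j\rangle+\langle E\hat z_j,s_j-s_i\rangle. \tag{12}$$

*Step 4: Verify the invariant.* Add the first term of (12) to the terms in (9)–(11) that do not involve $D$. For $i,j\in J_k$, the result is $q^2\langle t_i,t_i-t_j\rangle$. For $Q_{ki}$, it is $q^2\langle t_i,t_i-t_k\rangle$. For $Q_{jk}$, with $\omega=t_k-\bar t$, it is

$$q^2\langle t_k,t_k-t_j\rangle+\langle\varepsilon\gamma-\omega,t_k-t_j\rangle-\frac{|\gamma|^2-\varepsilon\langle\gamma,\omega\rangle}{\kappa}\ \ge\ q^2\langle t_k,t_k-t_j\rangle,$$

by (7) and homogeneity. Each $t_j$ is multiplied by $q$ in the next round, so these are the main terms required in (9).

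For the remaining terms, note that $|\hat z_j|,|\hat s_j|\le c_0|t_j|$. Thus $z_j$ and $s_j$ each move by at most $c_1R_j$ over all rounds. At any time, with $n=\max(i,j)$,

$$|\Delta z|+|\Delta s|\le4c_1D(i,j),\qquad D(i,j)\le|\Delta z|+|\Delta s|+(4c_1+1)R_n. \tag{13}$$

The last two terms of (12) are therefore together at most

$$4\nu c_0c_1q^{k-n}R_nD(i,j)=4\nu c_1^2\big(q^{k-n}-q^{k+1-n}\big)R_nD(i,j)$$

in absolute value. This is exactly the increase allowed in (9), including for the new pairs with $n=k$. The invariant holds in round $k+1$.

*Step 5: Separation.* Consider the records after the last round, and let $j<n$. Then

$$y_n-y_j=\xi+\varepsilon R_0\sum_{m=n}^{H-1}q^mE_m(v_n-v_j),$$

where $\xi$ is the value of this difference when $E_n$ was chosen. Put $M=\varepsilon R_0q^n|v_n-v_j|\ge\varepsilon(1-1/a)R_n$. We have $|E_n^\top\xi|\le\nu|\xi|$, $|\xi|\le|y_n-y_j|+M/(1-q)$, and $|E_n^\top E_m|\le2\nu$ for $m>n$. Multiplying by $E_n^\top$ gives

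$$(1+\nu)|y_n-y_j|\ge\Big(1-\frac{3\nu}{1-q}\Big)M\ge\frac M2.$$

Hence

$$|y_n-y_j|\ge\tfrac14\varepsilon(1-1/a)R_n. \tag{14}$$

*Step 6: Fix the costs.* Since $(\kappa-1)\Delta y=\kappa\Delta z+\Delta s$, (13) and (14) give $D(i,j)\le c_2(|\Delta z|+|\Delta s|)$, with $c_2$ depending only on $a$ and $\kappa$. Add $|t_j|^2/2$ to each $\chi_j$, where now $t_j=R_0q^Hv_j$. By (9) and $R_n\le D(i,j)$,

$$Q_{ji}\ge\tfrac12|t_i-t_j|^2-\eta D(i,j)^2\ge-\eta c_2^2(|\Delta z|+|\Delta s|)^2.$$

In part 1), $\eta=0$. In part 2), take $\nu$ small enough that $\eta c_2^2\le\eta_0$. Lemma 1 gives each agent a cost in the stated class with $\nabla f(0)=0$ and $\nabla f(w(k)+\Theta_Hv_k)=g_k$ for $k<H$.

By induction on $k$, the true closed loop with these costs and $\Theta=\Theta_H$ reproduces the reported measurements. Taking $j=*$ in (14) gives (8). ■

*Remark 1:* Part 1) remains true if the values $f_i(y_i(k))$ are also measured. When $\nu=0$, the quantities $\chi_j$, $\langle y_j,g_j\rangle$, and $|y_j|^2+|t_j|^2$ do not change after round $j$. The final value $F_j$ in (6) can thus be reported together with $g_j$.

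### D. Solvability in Every Fixed Dimension

An agent can calibrate its gradient sensor before the instability has grown, and then locate itself by comparing gradients. The use of nearest past samples follows [14].

*Proposition 3:* Under Assumptions 2 and 3, there is $\bar c>0$ such that $\Gamma(p)\le\exp(e^{\bar cp})$ for all $p\ge1$.

*Proof:* Let $c\ge2$ be sufficiently large and $\sigma\in(0,1)$ sufficiently close to one, both depending only on the scalar models.

Since $P_i(1)\ne0$, agent $i$ has a stabilizing observer-based linear controller with unit static gain from a reference $r$ to $y$. Suppose it is started from rest at time $T$ and fed an estimate $\hat y$ in place of $y$. Then, for $k\ge T$,

$$\max\{|x(k)|,|y(k)|\}\le c\Big(|x(T)|+\sup_{T\le t<k}\big(|r(t)|+|\hat y(t)-y(t)|\big)\Big). \tag{15}$$

*Calibration.* Take a $1/(4c\kappa)$-net $\xi_1,\dots,\xi_M$ of the unit ball, with $M\le(1+8c\kappa)^p$. Let $n_0$ be the largest order of the $P_i$, and set

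$$T=2n_0M,\qquad h=c^T,\qquad R=8c\kappa h.$$

For each $m$, every agent steers its zero-state response $w$ from rest to the output $R\xi_m$ and back to rest in $2n_0$ steps. This is possible by minimality, with $|w|\le cR$. Up to time $T$, the free response in both state and output is at most $h$. In particular, $|x(T)|\le h$.

*Localization.* At time $k\ge T$, the agent estimates each past output $y(j)$ with a known error bound $\beta(j,k)$.

- For $j<T$, it uses $w(j)$, with $\beta(j,k)=h$.
- For $T\le j<k$, it uses its known inputs to propagate the stable part of the state forward from zero at time $0$, and the unstable part backward from zero at time $k$. If $|x(k)|\le R$, the error is at most $\beta(j,k)=cR(\sigma^j+\sigma^{k-j})$.

Let $\hat y(k)$ be the estimate of $y(j)$ for an index $j<k$ minimizing $|g(k)-g(j)|+\beta(j,k)$. By Assumption 2, $|\Delta y|\le|\Delta g|\le\kappa|\Delta y|$. Thus, if $|x(k)|\le R$,

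$$|\hat y(k)-y(k)|\le\min_{j<k}\big(\kappa|y(k)-y(j)|+\beta(j,k)\big). \tag{16}$$

*Boundedness.* From time $T$ on, use the linear controller with this estimate and with $|r|\le\kappa$. If $|y(k)|\le R$, some calibration sample bounds the right side of (16) by $R/(4c)+2\kappa h$. The right side of (15) is then at most $R/4+4c\kappa h<R$. By induction, $|x(k)|,|y(k)|\le R$ for all $k\ge T$.

*Convergence.* The right side of (16) tends to zero. Otherwise, it would stay above a positive constant along a subsequence on which $y$ converges. Choosing a large $j$ in this subsequence, and then a much larger $k$ in it, gives a contradiction.

Use a common reference $r$, initially zero. At the times $T+n^2$, $n\ge1$, replace it by the projection of $r-(N\kappa)^{-1}\sum_ig_i$ onto the ball of radius $\kappa$. The holding intervals grow and the estimation errors vanish, so $y_i-r\to0$ just before the updates. Each update therefore satisfies

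$$|r_{\rm new}-y^*|\le(1-1/\kappa)|r-y^*|+o(1).$$

Hence $r\to y^*$, and then $y_i\to y^*$. Finally, $\Gamma(p)\le2cR$ and $\log R=O((1+8c\kappa)^p)$. ■

### E. The Threshold

*Theorem 1:* Under Assumptions 1, 2, and 4, Problem 1 is solvable if and only if

$$\kappa<\frac{a(a+1)}{(a-1)^2}.$$

In that case, it is solved by (3) and (5) with a geometric sequence $\beta_k$, and $\sup_p\Gamma(p)<\infty$. If $\kappa>\kappa^*(a)$, there are $\underline c,\bar c>0$ such that, for all sufficiently large $p$,

$$\exp(e^{\underline cp})\le\Gamma(p)\le\exp(e^{\bar cp}). \tag{17}$$

*Proof:* For $\kappa<\kappa^*(a)$, apply Proposition 1. The initial states and the equilibria are bounded uniformly over dimensions and instances, which gives both claims.

For $\kappa\ge\kappa^*(a)$, part 1) of Proposition 2, with $H=k+1$ and $p$ large, forces $\beta_k\ge c$ for every $k$. Thus Problem 1 is not solvable.

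For $\kappa>\kappa^*(a)$, choose $\kappa_0\in(\kappa^*(a),\kappa)$ and $\theta\in(0,1)$ with $(\kappa_0+\theta)/(1-\theta)\le\kappa$. Given a controller, apply part 2) of Proposition 2, with $\kappa_0$ in place of $\kappa$, to the rule that divides all measured gradients by $1-\theta$ and then runs that controller. The rescaled costs $f_i/(1-\theta)$ belong to $\mathcal F(1,\kappa)$ and produce (8) under the original controller.

Hence $\Gamma(p)\ge c\rho^{H-1}$ for large $p$, with $\rho>1$ and $H=\lfloor e^{\nu^2p/8}/(5\sqrt N)\rfloor$. This is the lower bound in (17). The upper bound is Proposition 3. ■

*Theorem 2:* Under Assumptions 2 and 3, suppose that either $\kappa>8\kappa^*(a)$, or $\zeta_0=a$ and $\kappa>\kappa^*(a)$. Then (17) holds for all sufficiently large $p$.

*Proof:* Propositions 2 and 3 need only Assumption 3 on the agents. Repeat the proof of (17), taking $\kappa_0\in(8\kappa^*(a),\kappa)$ in the first case. ■

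*Remark 2:* Cooperation does not move the threshold. The converse allows all agents to pool their measurements instantly, whereas (3) and (5) exchange no messages. The controller of Proposition 3 does use a centrally computed reference, and it serves only to establish the order in (17).

## V. Illustrative Example

Consider a single agent $y^+=2y+u$. The sector bound is $3$, the optimal linear gain margin is $9$, and $\kappa^*(2)=6$.

For $\kappa=580/121\approx4.79$, which is beyond the sector bound, Section III gives $\tau=9/10$ and $b=87/170$. With a small $\delta$, the second-order regulator (5) works in every dimension.

For $\kappa=8$, one linear controller can still stabilize the loop for all quadratic costs. However, Lemma 2 gives $q=3/5$ and $\rho=6/5$. Against any controller, some cost in $\mathcal F(1,8)$ and some initial state force $|y(k)|\ge c(6/5)^k$ for the first $\lfloor p/4\rfloor$ steps. At any slightly smaller rate, the growth can be sustained for exponentially many steps in $p$.

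Theorem 1 also gives an exact sampling limit. If $\dot y=y+u$ is controlled through a zero-order hold with period $T_s$, then $a=e^{T_s}$, and Problem 1 is solvable if and only if

$$T_s<\log\frac{\sqrt{8\kappa+1}+1}{\sqrt{8\kappa+1}-3}.$$

## VI. Conclusions

For minimum-phase agents of relative degree one with a single common unstable pole $a>1$, gradients and relative outputs suffice for optimal output agreement, uniformly in the dimension, exactly when $\kappa<a(a+1)/(a-1)^2$. A linear controller covers this whole range. Beyond the threshold, every deterministic controller suffers a worst-case transient that is doubly exponential in the dimension.

The constants in (17) have not been optimized, and the growth of $\Gamma$ at the threshold itself is not determined. Exact thresholds for several unstable poles, negative or complex poles, and higher relative degree remain open.
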